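\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newcommand{\defeq}{\mathrel{\mathop:}=}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\ire}{\mathrm{IRE}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Efficiency limits of coupled sum and single term estimators}
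\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The coupled sum estimator evaluates many levels of approximation on one
sample path, whereas the single term estimator and standard multilevel
Monte Carlo use independent pairs of levels. We bound what can be gained
by coupling, when levels may be skipped and a level difference is charged
the cost of its finer level. If only bounds on the strong errors are
known, the optimally tuned stratified coupled sum estimator of Vihola
(\emph{Oper.\ Res.}, 2018) is asymptotically minimax, with the exact
constant, among all algorithms that sample level differences. These may be
adaptive, nonlinear or biased. The best single term estimator loses at most
a factor $1+\sqrt2$ in worst case efficiency, and this constant is sharp.
For a fixed hierarchy whose biases are bounded by a multiple of the
standard deviations of its errors, the optimal coupled sum is at most
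$1+\sqrt2$ times as efficient as the optimal single term estimator, and
examples approach the factor $2$. In the opposite direction the sharp
factor is $6.176\ldots$
\end{abstract}

\maketitle
\sloppy

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Multilevel Monte Carlo (MLMC) estimates an expectation $\E Y$ from
differences of increasingly accurate and expensive approximations
$Y_1,Y_2,\ldots$ \citep{heinrich,giles}. Randomising the level removes the
bias \citep{mcleish,rhee-glynn}, and there are two basic ways to do so. The
\emph{single term} estimator computes one difference on each sample path.
The \emph{coupled sum} estimator computes all differences up to a random
level on the same path.

\citet{vihola} stratified both estimators, found their limiting variances,
and proved that the stratified single term estimator is asymptotically as
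efficient as MLMC. His paper raises two questions about further
improvement. First, the coupled sum was about five times as efficient as
the single term estimator in one of his experiments, and he proposed that
dependent levels be considered in MLMC too. How large can this gain be?
Second, he introduced schemes with conditional weights and stopping times,
and left open whether the added generality brings efficiency. Can these, or
any other use of the levels, do better?

Earlier optimality results mostly concern one family of estimators at a
time. The level distribution of the coupled sum was optimised by
\citet{rhee-glynn}, \citet{kahale-hull}, \citet{cui} and \citet{zheng}, and
the meshes of MLMC by \citet{giles} and \citet{haji-ali}. Nested samples
also underlie multifidelity Monte Carlo \citep{peherstorfer} and the coupled
MLMC of \citet{barth-stein}, who remark that the benefit is difficult to
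predict. \citet{schaden-ullmann} find the best linear unbiased estimator
when all covariances are known, and \citet{creutzig} bound the convergence
rate of general randomised algorithms for Lipschitz functionals. The
closest comparison between two families that we know of is due to
\citet[Section 6]{kahale-rdr}. He bounds the work-normalised variance of
his randomised dimension reduction estimator in terms of that of a class of
MLMC estimators.

We address both questions for general cost sequences and error sequences,
with no geometric rates assumed. Our first main result, Theorem
\ref{thm:minimax}, concerns the class of all hierarchies obeying given
strong error bounds. It states that the value of the tuning problem for the
coupled sum in \citet[Section 6]{vihola} is the exact minimax constant over
all algorithms that sample level differences. The second, Theorem
\ref{thm:silver}, states that independent levels lose at most a factor
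$1+\sqrt2$ against this optimum, and that no smaller factor will do.
Theorem \ref{thm:fixed} carries the comparison over to an individual
hierarchy, under a condition on the bias, and adds a sharp converse. It is
essential in all of these results that both estimators may skip levels.

Section \ref{sec:background} recalls the stratified estimators, and Section
\ref{sec:paths} expresses their worst case efficiencies through shortest
paths. The lower bound is stated in Section \ref{sec:lower}. Sections
\ref{sec:silver} and \ref{sec:fixed} compare the two estimators, in the
worst case and for a fixed hierarchy, respectively. Section
\ref{sec:discussion} returns to the experiment mentioned above. The longer
proofs are in the appendices.

We write $\N\defeq\{1,2,\ldots\}$, $(x)_+\defeq\max\{x,0\}$ and
$\sd(X)\defeq\var(X)^{1/2}$. Logarithms are natural. A product of a variance
and an expected cost is taken to be infinite if either factor is infinite.

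%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Stratified estimators}
\label{sec:background}

A \emph{hierarchy} consists of square integrable random variables
$Y,Y_1,Y_2,\ldots$ with $Y_i\to Y$ in $L^2$. We put $Y_0\defeq0$ and
$\rho_i\defeq\sd(Y-Y_i)$. The following cost model is in force throughout.
It charges differences as in \citet[Section 6]{vihola}; another convention
is considered in Proposition \ref{prop:cost}.

\begin{condition}
\label{cond:cost}
The numbers $0<\kappa_1\le\kappa_2\le\cdots$ tend to infinity, and a
realisation of $Y_k-Y_j$, where $0\le j<k$, costs $\kappa_k$.
\end{condition}

A \emph{path} is an infinite sequence of integers $J=(0=J_0<J_1<\cdots)$. A
\emph{design} $(J,p)$ is a path together with a strictly positive
probability distribution $p$ on $\N$. Given a design, write
\[
 \Delta_k\defeq Y_{J_k}-Y_{J_{k-1}},\qquad
 \tilde p_k\defeq\sum_{l\ge k}p_l,\qquad
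 w_k\defeq1/\tilde p_k,\qquad w_0\defeq0.
\]
Let $R^{(1)},\ldots,R^{(n)}$ be obtained by applying the inverse
distribution function of $p$ to independent uniform variables on the
intervals $(\frac{m-1}n,\frac mn)$, $m=1,\ldots,n$. Let
$(\Delta^{(m)}_k)_{k\ge1}$ be independent copies of $(\Delta_k)_{k\ge1}$,
independent of these. The stratified single term and coupled sum estimators
are
\[
 Z^{(n)}\defeq\frac1n\sum_{m=1}^n\frac{\Delta^{(m)}_{R^{(m)}}}{p_{R^{(m)}}}
 \qquad\text{and}\qquad
 Z_\Sigma^{(n)}\defeq\frac1n\sum_{m=1}^n\sum_{k=1}^{R^{(m)}}
 \frac{\Delta_k^{(m)}}{\tilde p_k}.
\]
Their expected costs are $n\sum_kp_k\kappa_{J_k}$ and
$n\sum_k\tilde p_k\kappa_{J_k}$. We quote the following from
\citet[Theorem 5, Proposition 16 and Theorem 19]{vihola}. Formula
\eqref{eq:second-moment} is due to \citet{rhee-glynn}.

\begin{theorem}
\label{thm:vihola}
Let $(J,p)$ be a design.
\begin{enumerate}[(i)]
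\item If $\sum_k\E\Delta_k^2/p_k<\infty$, then $\E Z^{(n)}=\E Y$ and
$n\var(Z^{(n)})\to\sigma^2\defeq\sum_{k\ge1}\var(\Delta_k)/p_k$.
\item If $\sum_kw_k\E(Y-Y_{J_{k-1}})^2<\infty$, then
$\E Z_\Sigma^{(n)}=\E Y$ and
$n\var(Z^{(n)}_\Sigma)\to\sigma_\Sigma^2\defeq
\sum_{k\ge1}w_k(\rho_{J_{k-1}}^2-\rho_{J_k}^2)$. Moreover,
\begin{equation}
 \E(Z_\Sigma^{(1)})^2=\sum_{k\ge1}w_k
 \big[\E(Y-Y_{J_{k-1}})^2-\E(Y-Y_{J_k})^2\big].
 \label{eq:second-moment}
\end{equation}
\end{enumerate}
\end{theorem}

Following \citet{glynn-whitt}, we measure performance by the asymptotic
inverse relative efficiencies
\[
 \ire(J,p)\defeq\sigma^2\sum_kp_k\kappa_{J_k},\qquad
 \ire_\Sigma(J,p)\defeq\sigma_\Sigma^2\sum_k\tilde p_k\kappa_{J_k}.
\]
Each is declared infinite if the corresponding hypothesis in Theorem
\ref{thm:vihola} fails. Under the hypothesis of (i), MLMC with
$\lfloor np_k\rfloor$ independent samples of $\Delta_k$ has the same
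limiting variance and cost as $Z^{(n)}$ \citep[Theorem 19 and Proposition
22]{vihola}.

Summation by parts gives
\begin{equation}
 \sum_{k\ge1}w_k(\rho_{J_{k-1}}^2-\rho_{J_k}^2)
 =\sum_{k\ge0}(w_{k+1}-w_k)\rho_{J_k}^2
 \label{eq:parts}
\end{equation}
under the hypothesis of (ii), so $\sigma_\Sigma^2$ is monotone in each
$\rho_i$. By Tonelli's theorem, \eqref{eq:parts} also holds with any
non-increasing null sequence in place of $(\rho_i)$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Worst case efficiency and shortest paths}
\label{sec:paths}

A strong convergence theorem for a discretisation scheme provides
information of the following kind.

\begin{definition}
\label{def:class}
An \emph{error profile} is a sequence $r_0>r_1>\cdots$ tending to zero. Fix
$M\in(0,\infty)$, and let $\cP(r)$ be the set of laws of hierarchies with
\[
 \sd(Y-Y_i)\le r_i\quad\text{and}\quad|\E(Y-Y_i)|\le Mr_i
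 \qquad\text{for all $i\ge0$}.
\]
Define
\[
 S(r)\defeq\inf_J\sum_{k\ge1}\sqrt{\kappa_{J_k}}\,(r_{J_{k-1}}+r_{J_k}),
 \qquad
 C(r)\defeq\inf_J\sum_{k\ge1}\sqrt{\kappa_{J_k}(r_{J_{k-1}}^2-r_{J_k}^2)}.
\]
\end{definition}

None of the constants below depends on $M$, which is a benefit of
stratification. We call the two sums the \emph{$S$-length} and the
\emph{$C$-length} of $J$, and use the same terms for finite paths starting
from $0$.

\begin{lemma}
\label{lem:konig}
For either length, if infinitely many finite paths have length at most
$b<\infty$, then so does some infinite path. In particular, $S(r)$ and
$C(r)$ are attained.
\end{lemma}
\begin{proof}
The length of a step from $j$ to $k$ tends to infinity with $k$. The finite
paths of length at most $b$ therefore form a finitely branching tree, and
K\H{o}nig's lemma applies. If the infimum is finite, then for the same
reason there is a shortest path with exactly $m$ steps, for each $m$. Its
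length does not exceed the infimum, and the first claim gives the second.
\end{proof}

\begin{proposition}
\label{prop:paths}
For every error profile,
\[
 \min_{(J,p)}\sup_{\cP(r)}\ire(J,p)=S(r)^2
 \qquad\text{and}\qquad
 \min_{(J,p)}\sup_{\cP(r)}\ire_\Sigma(J,p)=C(r)^2.
\]
\end{proposition}
\begin{proof}
Given a design, let $\xi$ be standard normal, put
$Y-Y_{J_k}=(-1)^kr_{J_k}\xi$ for $k\ge0$, and put $Y_i=Y$ at the other
levels. For this law, the Cauchy--Schwarz inequality bounds $\ire$ and
$\ire_\Sigma$ from below by the squares of the respective lengths of $J$.

If $J$ has finite $S$-length, take
\begin{equation}
 p_k\propto(r_{J_{k-1}}+r_{J_k})/\sqrt{\kappa_{J_k}}.
 \label{eq:p-single}
\end{equation}
On $\cP(r)$ we have $\sd(\Delta_k)\le r_{J_{k-1}}+r_{J_k}$ and
$\E\Delta_k^2\le(1+M^2)(r_{J_{k-1}}+r_{J_k})^2$. Thus Theorem
\ref{thm:vihola}~(i) applies, and $\ire(J,p)$ is at most the squared
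$S$-length.

If $C(r)<\infty$, let $J$ attain it, and write $s_k=\sqrt{\kappa_{J_k}}$
and $d_k=(r_{J_{k-1}}^2-r_{J_k}^2)^{1/2}$. Deleting $J_k$ cannot shorten
the path, so
\[
 s_kd_k+s_{k+1}d_{k+1}\le s_{k+1}\sqrt{d_k^2+d_{k+1}^2}
 \le s_{k+1}d_{k+1}+\frac{s_{k+1}d_k^2}{2d_{k+1}}.
\]
Hence $\tilde p_k\propto d_k/s_k$ defines a design with $w_{k+1}\ge2w_k$.
By \eqref{eq:parts} for the sequence $r$,
\begin{equation}
 \sum_{k\ge0}w_{k+1}r_{J_k}^2\le2\sum_{k\ge0}(w_{k+1}-w_k)r_{J_k}^2
 =2\sum_{k\ge1}w_kd_k^2<\infty.
 \label{eq:summable}
\end{equation}
So Theorem \ref{thm:vihola}~(ii) applies on $\cP(r)$, and
$\ire_\Sigma(J,p)\le\sum_kw_kd_k^2\sum_ks_k^2/w_k=C(r)^2$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{General lower bound}
\label{sec:lower}

We now drop all restrictions on how the differences are chosen and
combined.

\begin{definition}
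\label{def:algorithm}
An \emph{algorithm} has access to independent copies $(Y_i^{(m)})_{i\ge0}$,
$m\in\N$, of the approximations, and to an independent random seed. A query
$(m,j,k)$ with $0\le j<k$ returns $Y_k^{(m)}-Y_j^{(m)}$ at cost $\kappa_k$.
Each query, the decision to stop, and the output $Z$ are measurable
functions of the seed and of the earlier answers. The algorithm must stop
almost surely under each law in $\cP(r)$. Its total cost is denoted by $K$.
\end{definition}

An algorithm may return to an earlier copy, ask for overlapping
differences, or observe $Y_k^{(m)}$ itself by taking $j=0$. It may depend
on $r$, $\kappa$ and $M$.

\begin{theorem}
\label{thm:minimax}
Let $r$ be an error profile, with $C(r)=\infty$ allowed.
\begin{enumerate}[(i)]
\item Over all algorithms that are unbiased for $\E Y$ on $\cP(r)$,
\[
 \inf\sup_{\cP(r)}\var(Z)\,\E K=C(r)^2.
\]
\item Let $e_n^2$ be the infimum of $\sup_{\cP(r)}\E(Z-\E Y)^2$ over all
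algorithms with $\sup_{\cP(r)}\E K\le n$. Then $ne_n^2\to C(r)^2$.
\end{enumerate}
If $C(r)<\infty$, both values are attained asymptotically by stratified
coupled sum estimators with one fixed design.
\end{theorem}

The proof is in Appendix \ref{app:minimax}. It uses a least favourable
one-parameter family, in the manner of \citet{stein}. Put
$\nu_i\defeq r_{i-1}^2-r_i^2$. In this family, the increments $Y_i-Y_{i-1}$
are independent with laws $N(\theta g_i\nu_i,\nu_i)$. The drift $g$ is built
from shortest path distances, so that no single query carries more Fisher
information about $\theta$ than it costs.

\begin{lemma}
\label{lem:drift}
For every $b<C(r)$ there is a bounded sequence $0\le g_1\le g_2\le\cdots$
such that $\sum_ig_i\nu_i\ge b$ and
\begin{equation}
 \sum_{i=j+1}^kg_i\nu_i\le\sqrt{\kappa_k(r_j^2-r_k^2)}
 \qquad\text{for all $0\le j<k$}.
 \label{eq:drift}
\end{equation}
\end{lemma}

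Queries on the same copy are dependent, and dependent observations may carry
more information together than the sum of what they carry separately. The
monotonicity of $g$ ensures that the total cost is still an upper bound.
Equip sequences with the inner product
$\langle\phi,\psi\rangle\defeq\sum_i\phi_i\psi_i\nu_i$.

\begin{lemma}
\label{lem:projection}
Let $g$ be as in Lemma \ref{lem:drift}, and let $\Pi$ be the orthogonal
projection onto the span of the indicators of finitely many non-empty
intervals $I_l=\{j_l+1,\ldots,k_l\}$. Then $\|\Pi g\|^2\le\sum_l\kappa_{k_l}$.
\end{lemma}

Both lemmas are proved in Appendix \ref{app:lemmas}.

\begin{remark}
The general schemes of \citet[Theorems 7 and 28]{vihola} fall under
Definition \ref{def:algorithm} whenever they are run on differences of the
hierarchy, with sampling rules and weights that do not require knowledge of
its law. They therefore cannot improve on the stratified coupled sum in the
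worst case over $\cP(r)$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The price of independent levels}
\label{sec:silver}

By Proposition \ref{prop:paths} and Theorem \ref{thm:minimax}, the ratio
$S(r)^2/C(r)^2$ is the exact worst case loss of the best single term design
against the best algorithm. For one step from $j$ to $k$, the ratio of the
squared lengths is $(r_j+r_k)/(r_j-r_k)$, which is unbounded. After the
paths are optimised, the ratio is small.

\begin{theorem}
\label{thm:silver}
For all costs satisfying Condition \ref{cond:cost} and all error profiles,
\[
 C(r)^2\le S(r)^2\le(1+\sqrt2)\,C(r)^2.
\]
The constant $1+\sqrt2$ cannot be replaced by a smaller one.
\end{theorem}

The inequalities are proved in Appendix \ref{app:silver}. The idea is to
thin a $C$-optimal path at random. On reaching level $k$, the error bound of
the last retained level is a random multiple of $r_k$. We keep track of
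only two numbers, the means $u$ and $v$ of the lower and upper halves of the
distribution of this multiple, and we maintain a bound on $3u+v$. The next
lemma is the precise form of one step. Put
\[
 G\defeq\sqrt{1+\sqrt2},\qquad c\defeq4+\frac1{\sqrt2},\qquad
 \cT\defeq\{(u,v):1\le u\le v,\ 3u+v=c\}.
\]

\begin{lemma}
\label{lem:step}
Let $f:[1,\infty)\to\R$ be concave and non-decreasing, with
$f(x)\le f(1)+x+1$ for all $x\ge1$. For every $\lambda>1$ and $(u,v)\in\cT$
there is $(u',v')\in\cT$ such that
\begin{equation}
 f(\lambda u)+f(\lambda v)\le f(u')+f(v')+2G\sqrt{\lambda^2-1}.
 \label{eq:step}
\end{equation}
\end{lemma}

The following example establishes the sharpness in Theorem \ref{thm:silver}.

\begin{example}
\label{ex:family}
For $\lambda>1$ and $N\in\N$, let
\[
 \kappa_i\defeq\lambda^{2i},\qquad r_i\defeq\lambda^{-i-(i-N)_+}.
\]
On the path through all levels, the steps beyond $N$ contribute at most
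$2\sum_{i>N}\sqrt{\kappa_i}\,r_{i-1}=2\lambda^2/(\lambda-1)$ to either
length. In particular, as $N\to\infty$,
\begin{equation}
 C(r)\le N\sqrt{\lambda^2-1}+O(1).
 \label{eq:C-example}
\end{equation}
On any path, a step from $j\le N$ to $k=j+m$ has
$\sqrt{\kappa_k}\,r_j=\lambda^m$ and $\sqrt{\kappa_k}\,r_k\le1$. Equality
holds in the latter, except in the last such step. The sizes $m$ of these
steps add up to at least $N+1$.

Take $\lambda=1+\sqrt2$. Then $\lambda^m+1=m(\lambda+1)$ for $m=1,2$, and so
$\lambda^m+1\ge m(\lambda+1)$ for all $m\in\N$ by convexity. It follows that
$S(r)\ge(N+1)(\lambda+1)-1$, and
\[
 \liminf_{N\to\infty}\frac{S(r)^2}{C(r)^2}\ge\frac{\lambda+1}{\lambda-1}
 =1+\sqrt2.
\]
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Comparison for a fixed hierarchy}
\label{sec:fixed}

In practice, designs are tuned by pilot runs on the hierarchy at hand. The
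quantities to compare are then
\[
 \cI\defeq\inf_{(J,p)}\ire(J,p)\qquad\text{and}\qquad
 \cI_\Sigma\defeq\inf_{(J,p)}\ire_\Sigma(J,p).
\]
We assume nothing about the correlations between levels, and the errors need
not be monotone.

\begin{condition}
\label{cond:bias}
The hierarchy has $\rho_i>0$ for all $i\ge0$, and
$\sup_i|\E(Y-Y_i)|/\rho_i<\infty$.
\end{condition}

\begin{theorem}
\label{thm:fixed}
Assume Conditions \ref{cond:cost} and \ref{cond:bias}. Then
\[
 \cI\le(1+\sqrt2)\,\cI_\Sigma
 \qquad\text{and}\qquad
 \cI_\Sigma\le\Lambda\,\cI,
 \qquad\text{where}\quad
 \Lambda\defeq\min_{\lambda>1}\frac{\lambda^2-1}{(\log\lambda)^2}
 =6.176\ldots
\]
The constant $\Lambda$ is sharp. The first inequality does not hold in
general with any constant smaller than $2$.
\end{theorem}

The inequalities are proved in Appendix \ref{app:fixed}. The claims about the
constants follow from the next example.

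\begin{example}
Take $\kappa$ and $r$ from Example \ref{ex:family}, and let $\xi$ be standard
normal. Both hierarchies below are centred and have $\rho_i=r_i$. As in the
proof of Proposition \ref{prop:paths}, $\sqrt{\cI_\Sigma}=C(r)$ and
$\sqrt{\cI}=\inf_J\sum_k\sqrt{\kappa_{J_k}}\,\sd(\Delta_k)$.
\begin{enumerate}[(i)]
\item Let $Y-Y_i=r_i\xi$. The path through all levels gives
$\sqrt{\cI}\le N(\lambda-1)+O(1)$. A step of size $m$ from $j\le N$ has
$C$-length at least $\sqrt{\lambda^{2m}-1}\ge\sqrt\Lambda\,m\log\lambda$, so
$C(r)\ge\sqrt\Lambda\,N\log\lambda$. Letting $N\to\infty$ and then
$\lambda\downarrow1$ shows that $\Lambda$ is sharp.
\item Let $\lambda=3$ and $Y-Y_i=(-1)^ir_i\xi$. A step of size $m\ge2$ from
$j\le N$ contributes at least $3^m-1\ge4m$ to the sum defining $\sqrt{\cI}$.
A step of size one contributes $4$ if $j<N$, and at least $3$ if $j=N$. Thus
$\sqrt{\cI}\ge4N$, and \eqref{eq:C-example} gives
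$\liminf_N\cI/\cI_\Sigma\ge16/8=2$.
\end{enumerate}
\end{example}

One might object that Condition \ref{cond:cost} undervalues the coupled sum,
which can reuse each approximation in two differences. The gain remains
bounded even if it gets all its coarser levels free, while the single term
estimator pays for both of its levels.

\begin{proposition}
\label{prop:cost}
Assume Condition \ref{cond:bias}, let $(\kappa_i)$ be as in Condition
\ref{cond:cost}, and put $\kappa_0\defeq0$. Define $\cI^+$ as $\cI$ but with
the cost factor $\sum_kp_k(\kappa_{J_{k-1}}+\kappa_{J_k})$, and
$\cI_\Sigma^-$ as $\cI_\Sigma$ but with the cost factor
$\sum_kp_k\kappa_{J_k}$. Then $\cI^+\le3.46\,\cI_\Sigma^-$.
\end{proposition}
\begin{proof}
We use a randomly shifted geometric grid, a device familiar from
approximation algorithms \citep[e.g.][]{goemans-kleinberg}. Take a coupled
sum design for which the modified IRE is finite, and let $L(w)\defeq J_k$ for
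$w_k\le w<w_{k+1}$, $k\ge0$. By \eqref{eq:parts}, its variance and cost
factors are
\[
 \sigma_\Sigma^2=\int_0^\infty\rho_{L(w)}^2\,\ud w
 \qquad\text{and}\qquad
 \bar\kappa\defeq\int_0^\infty\kappa_{L(w)}\frac{\ud w}{w^2}.
\]
For $x\in[0,1)$ and $m\in\mathbb Z$, put $t_m=16^{m+x}$ and $L_m=L(t_m)$. The
sums $A=\sum_mt_m\rho_{L_m}^2$ and $B=\sum_m\kappa_{L_m}/t_m$ have integrals
$\sigma_\Sigma^2/\log16$ and $\bar\kappa/\log16$ over $x$. By the
Cauchy--Schwarz inequality, for some $x$ both are finite and
$AB\le\sigma_\Sigma^2\bar\kappa/(\log16)^2$. The distinct values of $L_m$ form
a path, and the Cauchy--Schwarz and Minkowski inequalities give
\[
 \sum_m(\rho_{L_{m-1}}+\rho_{L_m})\sqrt{\kappa_{L_{m-1}}+\kappa_{L_m}}
 \le(4+1)\sqrt A\,\sqrt{(1/16+1)B}.
\]
Choose $p$ on this path as in \eqref{eq:p-single}, with $\rho$ in place of $r$
and with the modified costs. The claim follows because
$25\cdot17/(16(\log16)^2)<3.46$.
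\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}
\label{sec:discussion}

When the available information consists of strong error bounds, the
asymptotic worst case efficiency of the stratified coupled sum cannot be
improved by sampling the levels differently, and independent levels come
within a factor $1+\sqrt2$ of it. Larger gains need something more. One
possibility is extra structure in the hierarchy, such as an error expansion
that permits extrapolation. Another is access to the random inputs, as in
quasi-Monte Carlo or in the antithetic construction of \citet{giles-szpruch}.
Theorem \ref{thm:minimax} does not limit such methods.

The results also bear on the interpretation of experiments. For the
Cox--Ingersoll--Ross model, \citet[Table 1]{vihola} reports IREs of $0.0782$
for the stratified single term estimator and $0.0147$ for the stratified
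coupled sum, a ratio of $5.3$. The subsequence of levels was optimised only
for the latter. Suppose that these figures represent the limiting values and
that Condition \ref{cond:bias} holds. Then level selection alone would improve
the single term estimator by a factor of at least about $2.2$ under Condition
\ref{cond:cost}, and at least $1.5$ under the convention of Proposition
\ref{prop:cost}. Level selection is thus worth trying before coupling. It is a
shortest path problem with step lengths $\sqrt{\kappa_k}\,\sd(Y_k-Y_j)$.

One constant is left undetermined. The factor $1+\sqrt2$ is sharp when a
single design is chosen from the error profile. If the design may use the
actual covariances, we know only that the best constant lies in
$[2,1+\sqrt2]$.

\appendix

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs of Lemmas \ref{lem:drift} and \ref{lem:projection}}
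\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:drift}]
For $N\in\N$, put $x_i=r_i^2$ for $i<N$ and $x_N=0$. Define $D_N=0$ and
\[
 D_j=\min_{j<k\le N}\Big\{D_k+\sqrt{\kappa_k(x_j-x_k)}\Big\},
 \qquad0\le j<N.
\]
Some finite path from $0$ to $N$ has $C$-length at most $D_0$. By Lemma
\ref{lem:konig}, we can therefore fix $N$ so that $D_0\ge b$. Let
\[
 g_i\defeq\frac{D_{i-1}-D_i}{x_{i-1}-x_i}\quad(1\le i\le N),\qquad
 g_i\defeq g_N\quad(i>N).
\]
Then $\sum_{i>j}g_i\nu_i=D_j$ for $j<N$, and in particular
$\sum_ig_i\nu_i\ge b$.

For $j<N$, let $k$ attain the minimum defining $D_j$, and put
$f(x)=D_k+\sqrt{\kappa_k(x-x_k)}$. This function is increasing and concave on
$[x_k,\infty)$. It satisfies $f(x_i)\ge D_i$ for all $i\le k$, with equality
at $i=j$. Hence $D_{j+1}\le D_j$, and for $j\ge1$,
\[
 g_j\le\frac{f(x_{j-1})-f(x_j)}{x_{j-1}-x_j}
 \le\frac{f(x_j)-f(x_{j+1})}{x_j-x_{j+1}}\le g_{j+1}.
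\]
So $g$ is non-negative and non-decreasing.

If $k<N$, the left side of \eqref{eq:drift} is $D_j-D_k$, and the inequality
follows from the definition of $D_j$. Let $k\ge N$. The $\nu$-weighted mean of
$g$ over $\{j+1,\ldots,k\}$ is at most its mean over $\{j+1,j+2,\ldots\}$. The
latter is $D_j/r_j^2$ if $j<N$, and $g_N=\sqrt{\kappa_N}/r_{N-1}$ otherwise.
In both cases it is at most
$\sqrt{\kappa_N}/r_j\le(\kappa_k/(r_j^2-r_k^2))^{1/2}$, which gives
\eqref{eq:drift}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:projection}]
Write $\phi\defeq\Pi g=\sum_l\beta_l\mathbf 1_{I_l}$ and $\phi_0\defeq0$. Then
\begin{equation}
 \|\Pi g\|^2=\sum_i(2g_i\phi_i-\phi_i^2)\nu_i,
 \label{eq:gain}
\end{equation}
and the terms with $\phi_i\le0$ are non-positive. Partition the finite set
$\{i:\phi_i>0\}$ into maximal intervals on which $\phi$ is non-increasing.
Number them from right to left as $B_q=\{a_q,\ldots,b_q\}$, so that
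$b_1>b_2>\cdots$. By maximality, $\phi_{a_q}>\phi_{a_q-1}$.

Let $\bar g$ and $\bar\phi$ be the $\nu$-weighted means over $B_q$, and put
$\nu(B_q)=\sum_{i\in B_q}\nu_i$. On $B_q$, the sequences $g$ and $\phi$ are
oppositely ordered. By Chebyshev's sum inequality, Jensen's inequality and
\eqref{eq:drift}, the contribution of $B_q$ to \eqref{eq:gain} is at most
\[
 (2\bar g\bar\phi-\bar\phi^2)\,\nu(B_q)\le\bar g^2\nu(B_q)\le\kappa_{b_q}.
\]

Since $\kappa$ is non-decreasing, it now suffices to show that, for each $q$,
at least $q$ indices $l$ satisfy $k_l\ge b_q$. Say that a sequence
\emph{rises} at $i$ if its value at $i$ exceeds that at $i-1$. A non-zero term
$\beta_l\mathbf 1_{I_l}$ rises at exactly one index: at $j_l+1$ if
$\beta_l>0$, and at $k_l+1$ if $\beta_l<0$. At each of
$a_1,\ldots,a_{q-1}$ some term must rise. These $q-1$ terms are distinct, and
they have $k_l\ge b_q$ because $a_1,\ldots,a_{q-1}>b_q$. Finally,
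$\phi_{b_q}>0$, so some term has $\beta_l>0$ and $b_q\in I_l$. It has
$k_l\ge b_q$ and rises at $j_l+1\le b_q$, so it differs from the others.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{thm:minimax}}
\label{app:minimax}

\subsection*{Upper bounds}
Suppose $C(r)<\infty$, and take the coupled sum design from the proof of
Proposition \ref{prop:paths}. Its expected cost is the same under all laws, so
it is enough to show that $n\var(Z_\Sigma^{(n)})\to\sigma_\Sigma^2$ uniformly
on $\cP(r)$.

Condition on $\mathbf R=(R^{(1)},\ldots,R^{(n)})$. The laws of the $R^{(m)}$
average to $p$, so $n\E\,\var(Z_\Sigma^{(n)}\mid\mathbf R)$ does not depend on
$n$. It remains to show that
$n\var(\E(Z^{(n)}_\Sigma\mid\mathbf R))\to0$ uniformly. With
$N_k=\#\{m:R^{(m)}\ge k\}$,
\[
 \E(Z_\Sigma^{(n)}\mid\mathbf R)=\frac1n\sum_kN_kw_k\E\Delta_k.
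\]
Each $N_k$ is a constant plus a Bernoulli variable, and
$|\E\Delta_k|\le2Mr_0$. For fixed $q$, the sum of the terms with $k\le q$ thus
has variance $O(n^{-2})$, uniformly on $\cP(r)$. By the independence of the
$R^{(m)}$, $n$ times the variance of the remaining sum is at most
\[
 \E\Big(\sum_{q<k\le R}w_k\E\Delta_k\Big)^2
 \le M^2\sum_{k>q}w_kr_{J_{k-1}}^2,\qquad\text{where }R\sim p.
\]
Here we applied \eqref{eq:second-moment} to the deterministic differences that
equal $\E\Delta_k$ for $k>q$ and zero otherwise. The right side vanishes as
$q\to\infty$, by \eqref{eq:summable}.

\subsection*{An information inequality}
Fix $0<b<C(r)$, take $g$ from Lemma \ref{lem:drift}, and put
$h=\sum_ig_i\nu_i\ge b$. Under $P_\theta$, let the increments $Y_i-Y_{i-1}$ be
independent $N(\theta g_i\nu_i,\nu_i)$ variables, with sum $Y$. Then
$\E_\theta Y=h\theta$, $\rho_i=r_i$ and
$|\E_\theta(Y-Y_i)|\le|\theta|r_i^2\sup g$. Hence $P_\theta\in\cP(r)$ whenever
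$|\theta|\le\epsilon\defeq M/(r_0\sup g)$.

Fix an algorithm. If its $t$th query is $(m,j,k)$, orthogonalise the indicator
of $\{j+1,\ldots,k\}$ against those of the earlier queries on copy $m$.
Normalise the result, if it is non-zero, and call it $\psi_t$. Put
\[
 \xi_t\defeq\sum_i\psi_{t,i}\big(Y_i^{(m)}-Y_{i-1}^{(m)}\big),\qquad
 \gamma_t\defeq\langle g,\psi_t\rangle.
\]
Given the past, the $t$th answer and $\xi_t$ determine each other, in a way
that does not involve $\theta$. If $\psi_t\ne0$, the conditional law of
$\xi_t$ given the past is $N(\theta\gamma_t,1)$. For a deterministic list of
queries, this follows from orthogonality. It extends to adaptive queries,
because there are countably many lists of length $t$, and the event that a
given list is used is determined by the seed and the answers to its first
$t-1$ queries.

Let $T$ be the number of queries. Lemma \ref{lem:projection}, applied to each
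copy, gives the pathwise bound
\begin{equation}
 \sum_{t\le T}\gamma_t^2\le K.
 \label{eq:info}
\end{equation}

Write $\mu_\theta=\E_\theta Z$, $V_\theta=\var_\theta(Z)$ and
$K_\theta=\E_\theta K$, and suppose that these are finite at two points
$\theta\ne\theta'$. Let $\pi$ and $\pi'$ be the corresponding densities of the
transcript, that is, of the seed and all the answers, with respect to a common
dominating measure. With $\delta=\theta-\theta'$,
\[
 \log\frac{\pi}{\pi'}=\delta\sum_{t\le T}\gamma_t(\xi_t-\theta\gamma_t)
 +\frac{\delta^2}2\sum_{t\le T}\gamma_t^2.
\]
Under $P_\theta$, the first sum is the limit of a centred martingale, which is
bounded in $L^2$ by \eqref{eq:info}. So
$\int\pi\log(\pi/\pi')\le\delta^2K_\theta/2$, and likewise with the roles
exchanged. The logarithmic mean is at most the arithmetic mean, and therefore
\[
 \int\frac{(\pi-\pi')^2}{\pi+\pi'}
 \le\frac12\int(\pi-\pi')\log\frac\pi{\pi'}
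 \le\frac{\delta^2}4(K_\theta+K_{\theta'}).
\]
Applying the Cauchy--Schwarz inequality to
$\mu_\theta-\mu_{\theta'}
=\int\big(Z-\frac12(\mu_\theta+\mu_{\theta'})\big)(\pi-\pi')$ yields
\begin{equation}
 \frac{(\mu_\theta-\mu_{\theta'})^2}{(\theta-\theta')^2}
 \le\bigg(\frac{V_\theta+V_{\theta'}}2
 +\frac{(\mu_\theta-\mu_{\theta'})^2}4\bigg)\frac{K_\theta+K_{\theta'}}2.
 \label{eq:two-point}
\end{equation}
This is a two-point form of the sequential Cram\'er--Rao inequality of
\citet{wolfowitz}, which needs no regularity of the algorithm; compare
\citet{simons-woodroofe}.

\subsection*{Lower bounds}
For (i), we may assume that $V_\theta$ and $K_\theta$ are finite on
$[-\epsilon,\epsilon]$. The uncountable set
$\{(\theta,V_\theta,K_\theta):|\theta|\le\epsilon\}\subset\R^3$ contains a
point that is not isolated in it. Approach this point in
\eqref{eq:two-point}, where now $\mu_\theta=h\theta$. We obtain
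$V_\theta K_\theta\ge h^2\ge b^2$ there.

For (ii), suppose that $K_\theta\le n$ and
$\E_\theta(Z-h\theta)^2\le e^2<\infty$ on $[-\epsilon,\epsilon]$. By
\eqref{eq:two-point},
$(\mu_\theta-\mu_{\theta'})^2(1-n\delta^2/4)\le ne^2\delta^2$. Summing over
finer and finer partitions gives
$|\mu_\epsilon-\mu_{-\epsilon}|\le2\epsilon e\sqrt n$. The bias is at most
$e$, so also $\mu_\epsilon-\mu_{-\epsilon}\ge2h\epsilon-2e$. Consequently
$e_n\ge b/(\sqrt n+1/\epsilon)$.

Letting $b\uparrow C(r)$ completes both parts. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{thm:silver}}
\label{app:silver}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Put $t=\lambda-1$, $A=G\sqrt{\lambda^2-1}$ and $a=\sqrt2/4$, so that
$c=4+2a$. It suffices to obtain \eqref{eq:step} with $1\le u'\le v'$ and
$3u'+v'\le c$, because $v'$ may then be increased.

\emph{Case 1: $2A\le\lambda v+1$.} Let $\tau=2A/(\lambda v+1)$ and
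\[
 u'=\tau+(1-\tau)\lambda u,\qquad v'=\tau\lambda u+(1-\tau)\lambda v.
\]
Then $1\le u'\le\lambda u\le v'$. Since $\tau f(\lambda v)\le\tau f(1)+2A$,
\[
 f(\lambda u)+f(\lambda v)-2A
 \le\big[\tau f(1)+(1-\tau)f(\lambda u)\big]
 +\big[\tau f(\lambda u)+(1-\tau)f(\lambda v)\big],
\]
and concavity gives \eqref{eq:step}. We have
$3u'+v'=\lambda c-\tau(\lambda(2u+v)-3)$, so we need
\begin{equation}
 ct(\lambda v+1)\le2A\big(\lambda(2u+v)-3\big).
 \label{eq:case1}
\end{equation}
This inequality is affine in $(u,v)$. It is enough to check it at the
endpoints $(1,c-3)$ and $(c/4,c/4)$ of $\cT$, in the equivalent form
\[
 \sqrt{\frac t{t+2}}\le\frac{2G}c\cdot\frac{(2u+v-3)+(2u+v)t}{(v+1)+vt}.
\]
Here $2G/c=0.6601\ldots$, and at the two endpoints the right side is at least
\[
 \frac{0.17+0.9t}{1+0.64t}\qquad\text{and}\qquad\frac{0.16+t}{1+0.55t},
\]
respectively. Now
\begin{align*}
 (t+2)(0.17+0.9t)^2-t(1+0.64t)^2&=0.0578-0.3591t+0.646t^2+0.4004t^3,\\
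 (t+2)(0.16+t)^2-t(1+0.55t)^2&=0.0512-0.3344t+1.22t^2+0.6975t^3.
\end{align*}
In each line, the first three terms form a quadratic with negative
discriminant. Both expressions are thus positive for $t>0$, which proves
\eqref{eq:case1}.

\emph{Case 2: $2A>\lambda v+1$.} Let $\delta=\lambda(u+v)/2+1-A$. If
$\delta\le0$, then $u'=v'=1$ will do. Otherwise
$\tau=2\delta/(\lambda u+1)$ lies in $(0,1)$, and
$(\lambda v+1)+(1-\tau)(\lambda u+1)=2A$. Hence
\[
 f(\lambda u)+f(\lambda v)-2A
 \le f(1)+\big[\tau f(\lambda u)+(1-\tau)f(1)\big].
\]
By concavity, \eqref{eq:step} holds with $u'=1$ and $v'=1+\tau z$, where
$z\defeq\lambda u-1\ge t$. We need $\tau z\le2a$. Define
\[
 \eta(\lambda)\defeq(2+a)\lambda-G\sqrt{\lambda^2-1},\qquad
 \chi(z)\defeq a+z+2a/z.
\]
Since $u+v=c-2u$, we have $\delta=\eta(\lambda)-z$, and the requirement
becomes
\begin{equation}
 \eta(\lambda)\le\chi(z).
 \label{eq:case2}
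\end{equation}

We first show that
\begin{equation}
 \eta(1+y)\le\chi(y)\qquad\text{for all $y>0$}.
 \label{eq:tangent}
\end{equation}
After multiplication by $y$, this says that
\[
 H(y)\defeq Gy^{3/2}(y+2)^{1/2}-\big[(1+a)y^2+2y-2a\big]\ge0.
\]
At $y=\sqrt2$, the first term and the bracket both have the value $2+2\sqrt2$
and the derivative $3+2\sqrt2$. With $q=\sqrt{y/(y+2)}\in(0,1)$,
\[
 \frac{\ud^2}{\ud y^2}\,y^{3/2}(y+2)^{1/2}
 =\frac3{4q}+\frac{3q}2-\frac{q^3}4=2+\frac{(1-q)^3(3+q)}{4q}\ge2.
\]
As $G>1+a$, the function $H$ is convex, and \eqref{eq:tangent} follows.

The function $\chi$ has its minimum at $z_*=\sqrt{2a}$, where
$\chi(z_*)=2.03\ldots$, and it increases on $[z_*,\infty)$. If $t\ge z_*$,
then $\eta(\lambda)\le\chi(t)\le\chi(z)$. Suppose $t<z_*$. In the present case
$A>1$, which means $\lambda>2^{1/4}$. So $\lambda\in[2^{1/4},1+z_*]$. The
function $\eta$ is convex, $\eta(2^{1/4})=1.79\ldots$, and
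$\eta(1+z_*)\le\chi(z_*)$ by \eqref{eq:tangent}. Therefore
$\eta(\lambda)\le\chi(z_*)\le\chi(z)$. This proves \eqref{eq:case2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:silver}]
The first inequality holds step by step, and sharpness was shown in Example
\ref{ex:family}. For the second inequality, suppose $C(r)<\infty$. Discard the
levels outside a $C$-optimal path, which cannot decrease $S(r)$, and relabel
the rest. With $s_k=\sqrt{\kappa_k}$ and $d_k=(r_{k-1}^2-r_k^2)^{1/2}$, we
then have $C(r)=\sum_ks_kd_k$.

Fix $N\in\N$. For $x\ge0$, let
\[
 F(x)\defeq\inf\Big\{s_{k_1}(x+r_{k_1})
 +\sum_{l=2}^ms_{k_l}(r_{k_{l-1}}+r_{k_l})\Big\},
\]
where the infimum is over all finite sequences $k_1,\ldots,k_m$ in
$\{1,\ldots,N\}$ with $k_m=N$. Deleting the terms that do not exceed all
earlier ones cannot increase the sum, since $r$ is decreasing. So $F(r_0)$ is
the least $S$-length of a path from $0$ to $N$. As an infimum of increasing
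affine functions, $F$ is concave and non-decreasing. Prepending $k$ to a
sequence shows that
\[
 F(x)\le F(r_k)+s_k(x+r_k),\qquad1\le k\le N.
\]

Lemma \ref{lem:step} therefore applies to $f(x)=F(xr_k)/(s_kr_k)$ with
$\lambda=r_{k-1}/r_k$. Starting from any $(u_0,v_0)\in\cT$, it produces points
$(u_k,v_k)\in\cT$ such that
\[
 \Phi_{k-1}\le\Phi_k+Gs_kd_k\quad(1\le k\le N),\qquad\text{where}\quad
 \Phi_k\defeq\tfrac12\big[F(u_kr_k)+F(v_kr_k)\big].
\]
Because $\cT\subset[1,2]^2$, we have $F(r_0)\le\Phi_0$ and
$\Phi_N\le F(2r_N)\le3s_Nr_N$. Thus
\[
 F(r_0)\le G\,C(r)+3s_Nr_N.
\]
Finally, $s_Nr_N\le s_N\sum_{k>N}d_k\le\sum_{k>N}s_kd_k\to0$. For every
$b>G\,C(r)$, infinitely many finite paths hence have $S$-length at most $b$,
and Lemma \ref{lem:konig} gives $S(r)\le b$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{thm:fixed}}
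\label{app:fixed}

Call $i\ge0$ a \emph{record} if $\rho_i<\rho_j$ for all $j<i$. The values of
$\rho$ at the records form an error profile $r$. The hierarchy restricted to
the records, with the costs of those levels, belongs to $\cP(r)$ for some $M$.
By Proposition \ref{prop:paths},
\begin{equation}
 \cI\le S(r)^2\qquad\text{and}\qquad\cI_\Sigma\le C(r)^2.
 \label{eq:records}
\end{equation}

Let $\bar\rho_i=\min_{j\le i}\rho_j$. For any design with finite
$\ire_\Sigma$, identity \eqref{eq:parts} gives
$\sigma_\Sigma^2\ge\sum_kw_k(\bar\rho_{J_{k-1}}^2-\bar\rho_{J_k}^2)$. By the
Cauchy--Schwarz inequality,
\[
 \sqrt{\ire_\Sigma(J,p)}
 \ge\sum_k\sqrt{\kappa_{J_k}(\bar\rho_{J_{k-1}}^2-\bar\rho_{J_k}^2)}\ge C(r).
\]
For the last step, replace each $J_k$ by the last record not exceeding it, and
remove repetitions. So $\cI_\Sigma=C(r)^2$, and the first inequality of the
theorem follows from \eqref{eq:records} and Theorem \ref{thm:silver}.

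For the second, let $s(x)\defeq\min\{\sqrt{\kappa_i}:\rho_i\le x\}$ for
$0<x<\rho_0$, and put $Q\defeq\int_0^{\rho_0}s(x)\,\ud x$. A quantity of this
kind serves as a lower bound for MLMC in \citet{kahale-rdr}. For every path
$J$ and every such $x$, there is $k$ with $\rho_{J_k}\le x<\rho_{J_{k-1}}$.
Hence
\begin{equation}
 \sqrt{\ire(J,p)}\ge\sum_k\sqrt{\kappa_{J_k}}\,\sd(\Delta_k)
 \ge\sum_k\sqrt{\kappa_{J_k}}\,(\rho_{J_{k-1}}-\rho_{J_k})_+\ge Q.
 \label{eq:Q}
\end{equation}

It remains to show that $C(r)\le\sqrt\Lambda\,Q$. The minimum defining $s(x)$
is attained at a record, so we now keep only the records and relabel them.
Take $b<C(r)$ and $g$ from Lemma \ref{lem:drift}. Let $\hat g$ be the
non-increasing function that equals $g_i$ on $[r_i^2,r_{i-1}^2)$ and zero on
$[r_0^2,\infty)$. For $k\ge1$ and $z\ge0$,
\[
 \int_{r_k^2}^{r_k^2+z}\hat g(y)\,\ud y\le\sqrt{\kappa_kz}.
\]
Indeed, this is \eqref{eq:drift} at the points $z=r_j^2-r_k^2$. The left side
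is affine between these points and constant beyond the last one, while the
right side is concave and increasing.

Let $\lambda>1$ and $0<x<r_0$, and let $k$ be the first level with $r_k\le x$.
Since $\hat g$ is non-increasing,
\[
 \int_{x^2}^{\lambda^2x^2}\hat g(y)\,\ud y\le s(x)\,x\sqrt{\lambda^2-1}.
\]
Divide by $x$ and integrate over $(0,r_0)$. By Tonelli's theorem, the left side
becomes $(\log\lambda)\sum_ig_i\nu_i$, so
$b\log\lambda\le Q\sqrt{\lambda^2-1}$. Optimising over $\lambda$ and letting
$b\uparrow C(r)$ gives $C(r)\le\sqrt\Lambda\,Q$. Together with
\eqref{eq:records} and \eqref{eq:Q}, this proves
$\cI_\Sigma\le\Lambda\,\cI$. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
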